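# A short proof of convergence of the projected reflected gradient method with variable steps in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ofoedu, Osigwe, Ibeh and Ezeamama proved that the projected reflected gradient method with suitable decreasing steps converges strongly when the operator is strongly monotone and $L$-Lipschitz. We give a short, self-contained proof which compares consecutive iterates with each other, instead of with the solution. It yields existence of the solution and a geometric rate, for all steps $\lambda_n$ in a compact subinterval of $]0,\frac1{2L}[$ with $\lambda_{n+1}-\lambda_n\to0$. The same elementary lemma gives weak convergence for monotone $L$-Lipschitz operators, provided that a solution exists and $\sum(\lambda_{n+1}-\lambda_n)^2<\infty$. These results contain the three convergence theorems of those authors for variational inequalities.

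**Keywords:** Hilbert Space, Monotone Mappings, Variational Inequality Problem, Reflected Gradient Method.

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15

## Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. Given $m>0$, we call $A:H\to H$ *$m$-strongly monotone* on a set $D$ when
$$\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2\quad\forall\,x,y\in D.$$
It is *monotone* when this holds on $H$ with $m=0$, and *$L$-Lipschitz* when $\|Ax-Ay\|\le L\|x-y\|$ on $H$. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall\,x\in C.\tag{1}$$
We write $S$ for its solution set and $P_C$ for the metric projection onto $C$.

For monotone Lipschitz mappings, the classical scheme is Korpelevich's extragradient method [5],
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$
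Popov [12] saved one of the two evaluations of $A$. Malitsky [8] also saved one of the projections, by means of the constant-step case of
$$x_0,y_0\in H,\qquad x_{n+1}=P_C(x_n-\lambda_nAy_n),\qquad y_{n+1}=2x_{n+1}-x_n,\quad n\ge0.\tag{2}$$
For $\lambda<\frac{\sqrt2-1}{L}$ he proved weak convergence when $S\ne\emptyset$, and a geometric rate when $A$ is strongly monotone. Chang, Li and Yang [4, §1.1] report that a later analysis, which we have not seen, extends the constant-step range to $\lambda<\frac1{2L}$. Related schemes with variable steps are studied in [7, 13].

Ofoedu, Osigwe, Ibeh and Ezeamama [10] considered (2) for $L$-Lipschitz $A$ and decreasing steps with $0<a<\lambda_n<b$. Their main theorem is (I) below, and (II) and (III) accompany it.

- **(I)** If $A$ is $m$-strongly monotone on $H$, $0<m_1\le m$ and $b<\min\{\frac1{4m_1},\frac{\sqrt2}{4L}\}$, then $\{x_n\}$ converges strongly to the solution of (1).
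- **(II)** If $A$ is monotone, $S\neq\emptyset$ and $b\le\frac{\sqrt2-1}L$, then $\|x_{n+1}-x_n\|\to0$. If this decay is geometric, then $\{x_n\}$ converges strongly to a point of $S$.
- **(III)** If $A$ is monotone, $S\neq\emptyset$ and $b\le\frac{\sqrt2-1}L$, then $\{x_n\}$ converges weakly to a point of $S$.

The proof of (I) in [10] adapts that of [8, Theorem 3.3], which is the simplest earlier argument known to us. Both estimate the distance to the solution and then solve a two-step recurrence.

Our purpose is to give a simpler proof of (I). We show that a sum of two squares, which does not involve the solution, eventually shrinks by a fixed factor at every step. The lemma behind this also proves (II) and (III).

The sum of squares is not new. Cai and Zheng [2] used it to obtain a sublinear last-iterate rate for constant steps and monotone $A$; see also [15]. An anchored form of the computation leading to (6) below appears in [6, Lemma 2.2]. Section 3 uses a variant of the Lyapunov function of Malitsky and Tam [9]. What we add is a formulation that absorbs variable steps, its use as a contraction estimate, and its application to the reflected points $y_n$.

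## 1 Preliminaries

Section 2 needs only the standard property of the projection,
$$\langle w-P_Cw,\,P_Cw-x\rangle\ge0\quad\forall\,w\in H,\ x\in C.\tag{3}$$
The following three classical facts are not used until Section 3.

**Lemma 1.1** (Minty). *If $A$ is continuous, $x^*\in C$ and $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$, then $x^*\in S$.*

*Proof.* Replace $x$ by $x^*+t(x-x^*)$, divide by $t$, and let $t\downarrow0$. ∎

**Lemma 1.2** (Opial [11]). *Let $\emptyset\ne Z\subseteq H$. If $\|x_n-z\|$ converges for every $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

*Proof.* The sequence is bounded. If $z,z'$ are weak cluster points, then $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, and hence so does $\langle x_n,z-z'\rangle$. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. ∎

**Lemma 1.3.** *Suppose that $E_n,D_n,\eta_n\ge0$ and $E_{n+1}+D_n\le(1+\eta_n)E_n$ for $n\ge N$, and that $\sum\eta_n<\infty$. Then $E_n$ converges and $D_n\to0$.*

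*Proof.* The sequence $E_n/\prod_{k=N}^{n-1}(1+\eta_k)$ is nonincreasing and the product converges. So $E_n$ converges, and $D_n\le(1+\eta_n)E_n-E_{n+1}\to0$. ∎

## 2 Main Result

We first prove an inequality for two sequences of vectors.

**Lemma 2.1.** *Let $0\le\kappa<\frac12$. Suppose that $u_n,h_n\in H$ and $\varepsilon_n\ge0$ satisfy*
$$\|h_{n+1}\|\le\kappa\|u_{n+1}-u_n\|+\varepsilon_n\|u_n\|,\quad n\ge1.\tag{4}$$
*Put $v_n=u_n+h_n$ and $V_n=\|v_n\|^2+\|h_n\|^2$. Then there are $c,K>0$, depending only on $\kappa$, such that for all $n\ge1$,*
$$V_{n+1}+c\|h_{n+1}\|^2+c\|u_{n+1}-u_n\|^2\le(1+K\varepsilon_n^2)V_n+2\langle v_{n+1}-v_n,u_{n+1}\rangle.\tag{5}$$

*Proof.* Write $d=u_{n+1}-u_n$. Since $v_{n+1}-u_{n+1}=h_{n+1}$ and $v_n-u_{n+1}=h_n-d$,
$$\|v_{n+1}\|^2-\|v_n\|^2-2\langle v_{n+1}-v_n,u_{n+1}\rangle=\|h_{n+1}\|^2-\|h_n-d\|^2.$$
As $\|h_n\|^2+\|h_n-d\|^2\ge\frac12\|d\|^2$, this gives
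$$V_{n+1}-V_n-2\langle v_{n+1}-v_n,u_{n+1}\rangle\le2\|h_{n+1}\|^2-\tfrac12\|d\|^2.\tag{6}$$
Because $2\kappa^2<\frac12$, we can choose $c>0$ with $(2+c)(1+c)\kappa^2\le\frac12-c$. Square (4), using $(s+t)^2\le(1+c)s^2+(1+\frac1c)t^2$ and $\|u_n\|^2\le2V_n$. With $K=2(2+c)(1+\frac1c)$, we get
$$(2+c)\|h_{n+1}\|^2\le(\tfrac12-c)\|d\|^2+K\varepsilon_n^2V_n.$$
Adding this to (6) gives (5). ∎

### 2.1 Strong convergence for strongly monotone mappings

**Theorem 2.2.** *Suppose that $A:H\to H$ is $L$-Lipschitz, and $m$-strongly monotone on $C$. Let $\{x_n\}$ be given by (2), where $0<a\le\lambda_n\le b<\frac1{2L}$ and $\lambda_{n+1}-\lambda_n\to0$. Then (1) has exactly one solution $z$, and $\|x_n-z\|=O(q^n)$ for some $q\in\,]0,1[$.*

*Proof.* For $n\ge1$ put
$$u_n=\frac{x_{n-1}-x_n}{\lambda_{n-1}},\qquad h_n=Ax_n-Ay_{n-1},$$
and define $v_n,V_n$ as in Lemma 2.1. We have
$$y_n-x_{n+1}=\lambda_n(u_{n+1}-u_n)+(\lambda_n-\lambda_{n-1})u_n,$$
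so (4) holds with $\kappa=bL$ and $\varepsilon_n=L|\lambda_n-\lambda_{n-1}|\to0$.

Since $v_n-Ax_n=u_n-Ay_{n-1}$, property (3) with $w=x_{n-1}-\lambda_{n-1}Ay_{n-1}$ reads
$$\langle v_n-Ax_n,\,x_n-x\rangle\ge0\quad\forall\,x\in C.\tag{7}$$
Add (7) at index $n$ with $x=x_{n+1}$ to (7) at index $n+1$ with $x=x_n$. This gives
$$\langle v_{n+1}-v_n,x_{n+1}-x_n\rangle\ge\langle Ax_{n+1}-Ax_n,x_{n+1}-x_n\rangle\ge m\|x_{n+1}-x_n\|^2.$$
As $x_{n+1}-x_n=-\lambda_nu_{n+1}$, it follows that $\langle v_{n+1}-v_n,u_{n+1}\rangle\le-am\|u_{n+1}\|^2$.

Put $\sigma=\min\{am,c/3\}$. From $V_{n+1}\le2\|u_{n+1}\|^2+3\|h_{n+1}\|^2$ and (5), we obtain
$$(1+\sigma)V_{n+1}\le V_{n+1}+2am\|u_{n+1}\|^2+c\|h_{n+1}\|^2\le(1+K\varepsilon_n^2)V_n.\tag{8}$$
Fix $q\in\,]0,1[$ with $q^2(1+\sigma)>1$. Then $V_{n+1}\le q^2V_n$ for all large $n$. Hence $v_n\to0$ and $\|x_n-x_{n-1}\|\le b\sqrt{2V_n}=O(q^n)$. So $\{x_n\}$ converges to some $z\in C$, with $\|x_n-z\|=O(q^n)$. Letting $n\to\infty$ in (7) shows that $z\in S$.

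Finally, any $z'\in S$ satisfies $m\|z-z'\|^2\le\langle Az-Az',z-z'\rangle\le0$, so $z'=z$. ∎

**Remark 2.3.** A decreasing sequence in $]a,b[$ converges, and $\frac{\sqrt2}4<\frac12$. Thus Theorem 2.2 contains (I), and it also gives the geometric convergence found in the proof in [10]. Neither the restriction $b<\frac1{4m_1}$ nor monotonicity of the steps is needed.

**Remark 2.4.** The proofs in [8, 10] use the following steps, none of which occurs above:

- an existence theorem for (1);
- the expansion of $\|y_n-z\|^2$ in terms of $x_n$ and $x_{n-1}$;
- the tracking of the terms $\langle Az,x_n-z\rangle$;
- two nested Young inequalities with weights tuned to $\sqrt2$;
- a lemma on two-step recurrences, whose characteristic roots in [10] vary with $n$.

For a constant step $\lambda$, even the second half of the proof of Lemma 2.1 can be skipped. In that case $\|h_{n+1}\|\le\lambda L\|u_{n+1}-u_n\|$, so (6) and the strong monotonicity estimate give directly
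$$V_{n+1}+2\lambda m\|u_{n+1}\|^2+\Big(\frac1{2\lambda^2L^2}-2\Big)\|h_{n+1}\|^2\le V_n.$$

## 3 Weak Convergence Result

For monotone mappings we apply Lemma 2.1 again, now with $u_n=y_n-z$. This works because the points $y_n$ satisfy a recursion of the forward-reflected-backward type of [9], in which the normal vectors are reflected too.

**Theorem 3.1.** *Suppose that $A:H\to H$ is monotone and $L$-Lipschitz, and that $S\ne\emptyset$. Let $\{x_n\}$ be given by (2), where $0<a\le\lambda_n\le b<\frac1{2L}$ and $\sum(\lambda_{n+1}-\lambda_n)^2<\infty$. Then $\|x_{n+1}-x_n\|\to0$ and $\{x_n\}$ converges weakly to a point of $S$. If also $\sum\|x_{n+1}-x_n\|<\infty$, then the convergence is strong.*

*Proof.* Fix $z\in S$ and write $g_n=\lambda_n(Ay_n-Az)$. For $n\ge1$ put
$$u_n=y_n-z,\qquad h_n=g_{n-1}-g_n,$$
and define $v_n,V_n$ as in Lemma 2.1. We have
$$-h_{n+1}=\lambda_{n+1}(Ay_{n+1}-Ay_n)+(\lambda_{n+1}-\lambda_n)(Ay_n-Az),$$
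so (4) holds with $\kappa=bL$ and $\varepsilon_n=L|\lambda_{n+1}-\lambda_n|$.

Let $p_n=x_{n-1}-\lambda_{n-1}Ay_{n-1}-x_n$ and $\mu_n=2\lambda_n-\lambda_{n-1}$. By (3),
$$\langle p_n,x_n-x\rangle\ge0\quad\forall\,x\in C.\tag{9}$$
Substitute $x_{k+1}-x_k=-g_k-\lambda_kAz-p_{k+1}$, for $k=n$ and $k=n-1$, into
$$y_{n+1}-y_n=2(x_{n+1}-x_n)-(x_n-x_{n-1}).\tag{10}$$
After adding $h_{n+1}-h_n=2g_n-g_{n-1}-g_{n+1}$, we find
$$v_{n+1}-v_n=-g_{n+1}-(2p_{n+1}-p_n+\mu_nAz).\tag{11}$$
Now take the inner product with $u_{n+1}=2x_{n+1}-x_n-z$. Monotonicity and (9) give
$$\langle g_{n+1},u_{n+1}\rangle\ge0,\qquad\langle p_{n+1},u_{n+1}\rangle\ge\langle p_{n+1},x_{n+1}-z\rangle,\qquad\langle p_n,u_{n+1}\rangle\le\langle p_n,x_n-z\rangle.$$
With $t_n=\langle p_n+\mu_nAz,x_n-z\rangle$, it follows that
$$\langle v_{n+1}-v_n,u_{n+1}\rangle\le t_n-2\langle p_{n+1}+\mu_nAz,x_{n+1}-z\rangle.$$
Both $\langle p_n,x_n-z\rangle$ and $\langle Az,x_n-z\rangle$ are nonnegative for $n\geq1$. Also $0<3\mu_{n+1}\le4\mu_n$ for large $n$, because $\lambda_n\ge a$ and $\lambda_{n+1}-\lambda_n\to0$. Hence, for large $n$,
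$$t_n\ge0,\qquad2\langle v_{n+1}-v_n,u_{n+1}\rangle\le2t_n-3t_{n+1}.\tag{12}$$
By (5), the numbers $E_n=V_n+2t_n$ then satisfy
$$E_{n+1}+t_{n+1}+c\|h_{n+1}\|^2+c\|y_{n+1}-y_n\|^2\le(1+K\varepsilon_n^2)E_n.$$
Lemma 1.3 shows that $E_n$ converges and that $t_n$, $h_n$ and $y_{n+1}-y_n$ tend to $0$. Thus $\|y_n-z\|=\|v_n-h_n\|$ converges.

By (10), $2\|x_{n+1}-x_n\|\le\|x_n-x_{n-1}\|+o(1)$. So $\|x_{n+1}-x_n\|$ is bounded, and its upper limit $\ell$ satisfies $2\ell\le\ell$. Since $y_n-x_n=x_n-x_{n-1}$, we have proved that
$$x_{n+1}-x_n\to0,\qquad y_n-x_n\to0,\qquad\|x_n-z\|\text{ converges for each }z\in S.\tag{13}$$

The rest is the usual argument, as in [8]. By (13), the sequences $\{x_n\}$, $\{y_n\}$ and $\{Ay_n\}$ are bounded. For $x\in C$, monotonicity and (9) give
$$\langle Ax,y_n-x\rangle\le\langle Ay_n,y_n-x\rangle\le\langle Ay_n,y_n-x_{n+1}\rangle+\frac1{\lambda_n}\langle x_n-x_{n+1},x_{n+1}-x\rangle\to0.$$
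Every weak cluster point $x^*$ of $\{x_n\}$ lies in $C$ and is a weak cluster point of $\{y_n\}$. It therefore satisfies $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$, and $x^*\in S$ by Lemma 1.1. Weak convergence follows from Lemma 1.2.

If $\sum\|x_{n+1}-x_n\|<\infty$, then $\{x_n\}$ is Cauchy, so it converges strongly to its weak limit. ∎

**Remark 3.2.** Decreasing steps in $]a,b[$ satisfy $\sum(\lambda_{n+1}-\lambda_n)^2\le(b-a)^2$, and $\sqrt2-1<\frac12$. Thus Theorem 3.1 contains (II) and (III). Since $x_0,y_0$ are arbitrary, both of our theorems remain valid if the bounds on $\lambda_n$ hold only for large $n$.

## 4 Applications

### 4.1 Zeros and fixed points

When $C=H$, the projection is the identity and $S=A^{-1}(0)$. Theorems 2.2 and 3.1 then give the following.

**Corollary 4.1.** *Suppose that $A:H\to H$ is monotone and $L$-Lipschitz and has a zero. Take $\lambda_n$ as in Theorem 3.1, take $x_0,y_0\in H$, and set*
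$$x_{n+1}=x_n-\lambda_nAy_n,\qquad y_{n+1}=2x_{n+1}-x_n.$$
*Then $\|x_{n+1}-x_n\|\to0$ and $\{x_n\}$ converges weakly to a zero of $A$. The convergence is strong if $A$ is strongly monotone or if $\sum\|x_{n+1}-x_n\|<\infty$.*

The choice $A=I-T$ covers Lipschitz pseudocontractive mappings $T$ that have a fixed point, with $L$ a Lipschitz constant of $I-T$. If $T$ is firmly nonexpansive, one may take $L=1$. This includes the resolvents of the equilibrium problems treated in [10, §4.2].

### 4.2 Zeros of a sum of monotone operators

Cevher and Vũ [3] replaced $P_C$ in (2) by the resolvent of a maximal monotone operator $B$, and proved weak convergence for constant $\lambda<\frac{\sqrt2-1}L$. For $B$ a subdifferential, it is left open in [4, §1.1] whether $\lambda<\frac1{2L}$ suffices. Our proof shows that it does when $A$ is monotone and Lipschitz on the whole space.

We use two standard facts from [1]. The sum of a maximal monotone operator and a continuous monotone mapping $H\to H$ is maximal monotone. The graph of a maximal monotone operator is sequentially closed under weak convergence of the points and strong convergence of the values.

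**Theorem 4.2.** *Suppose that $A:H\to H$ is monotone and $L$-Lipschitz, that $B:H\to2^H$ is maximal monotone, and that $Z=(A+B)^{-1}(0)\ne\emptyset$. Let $0<\lambda<\frac1{2L}$ and $x_0,y_0\in H$, and set*
$$x_{n+1}=(I+\lambda B)^{-1}(x_n-\lambda Ay_n),\qquad y_{n+1}=2x_{n+1}-x_n.$$
*Then $\{x_n\}$ converges weakly to a point of $Z$.*

*Proof.* Fix $z\in Z$ and keep the notation of Section 3, with $\mu_n=\lambda_n=\lambda$. Now $p_n\in\lambda Bx_n$ and $-\lambda Az\in\lambda Bz$. Monotonicity of $B$ gives $t_n\ge0$ and
$$\langle2p_{n+1}-p_n+\lambda Az,u_{n+1}\rangle=2t_{n+1}-t_n+2\langle p_{n+1}-p_n,x_{n+1}-x_n\rangle\ge2t_{n+1}-t_n.$$
So (11) again implies (12), and (13) follows as before with $Z$ in place of $S$. Consequently,
$$(A+B)x_{n+1}\ni\frac{x_n-x_{n+1}}\lambda+Ax_{n+1}-Ay_n\to0.$$
By the two facts above, all weak cluster points of $\{x_n\}$ lie in $Z$, and Lemma 1.2 applies. ∎

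## 5 Numerical Example

The following example, due to Shehu [14], can be computed exactly. It shows that Theorem 4.2 fails at $\lambda=\frac1{2L}$.

Identify $\mathbb R^2$ with $\mathbb C$ and let $Ax=Bx=ix$, so that $L=1$ and $Z=\{0\}$. For $\lambda=\frac12$ the iteration is
$$(1+\tfrac i2)x_{n+1}=x_n-\tfrac i2y_n,\qquad y_{n+1}=2x_{n+1}-x_n.$$
Starting from $x_0=1$ and $y_0=2-i$, induction gives $x_n=(-i)^n$ and $y_n=(2-i)(-i)^n$. The iterates cycle through $1,-i,-1,i$. Here $B$ is not a normal cone operator, and we do not claim that $\frac1{2L}$ is optimal in Theorems 2.2 and 3.1.
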